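# Exclusive Buyer Mechanisms with Multidimensional Types: A Sharp Guarantee of One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an exclusive buyer mechanism, buyers bid for the right to choose a quality from a fixed price list. Belloni, Lopomo, and Wang (2010) observed that such a mechanism is nearly optimal in a numerical example. We determine its worst-case performance for risk-neutral buyers with independent, bounded types and type-independent convex costs. The dimension of a type and the correlation among its coordinates are unrestricted.

A second-price auction without a reserve, followed by a suitable price list, always earns half of the optimal Bayesian profit. If qualities are discrete grades, the list must be allowed to contain lotteries. If qualities form a convex set containing zero and values are linear, the mechanism is deterministic. Identical buyers face the same list. With buyer-specific lists, the guarantee extends to asymmetric buyers and to Vickrey auctions under any matroid supply constraint.

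For a common list, one half is the best possible constant. With $N$ identical buyers, one object, and sufficiently many grades, no auction format guarantees more than the fraction $N/(2N-1)$.

*Subject classifications:* bidding; auctions; scoring rules; multidimensional screening; matroids.

## 1. Introduction

This paper studies a seller with limited capacity who can customize what she sells. Myerson (1981) showed that familiar auctions are optimal for identical buyers with regular one-dimensional types. With multidimensional types, even the one-buyer optimum is intricate (Rochet and Choné 1998).

Belloni et al. (2010) combined the two problems: one object, several quality grades, and buyers with a private value for each grade. Their computations pointed to the *exclusive buyer mechanism* of Brusco et al. (2011). The seller posts add-on prices for the grades and auctions the right to choose among them. Equivalently, she runs a scoring auction with a quasilinear scoring rule, a standard format in procurement (Che 1993, Asker and Cantillon 2008). The format compresses each type into a single bid. We ask how much profit this compression can cost.

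The known answers concern special distributions. Auctions of this kind are exactly optimal under distributional conditions given by Che (1993), Brusco et al. (2011), and Haghpanah and Hartline (2015). Asker and Cantillon (2010) and Kushnir and Michelson (2022) evaluate them numerically, and the latter find a loss of about one percent in a uniform example. Alaei et al. (2013) obtain one quarter of the optimum when values are independent and identically distributed across grades and satisfy a regularity condition. We know of no earlier constant guarantee for general distributions.

**Table 1.** Results on exclusive buyer mechanisms.

| Distribution of a type | Result | Source |
|---|---|---|
| Special families | Optimal | Che (1993), Brusco et al. (2011), Haghpanah and Hartline (2015) |
| Examples | Small numerical loss | Belloni et al. (2010), Kushnir and Michelson (2022) |
| I.i.d. grades, regularity | At least 1/4 | Alaei et al. (2013) |
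| Arbitrary, lotteries allowed | At least 1/2, sharp for a common list | This paper |

Our contribution has two parts. The first is an explicit conversion of any Bayesian mechanism into an exclusive buyer mechanism with at least half its profit. The price list averages two lists: one sells every quality at cost, and the other sells the interim outcomes of the given mechanism. The analysis rests on an inequality for Vickrey auctions, Lemma 5, which needs neither symmetry nor regularity. The second part is an example showing that one half cannot be improved with a common list, whatever auction is used.

Several ingredients have precedents. Offering interim outcomes as a menu is standard in reductions to one buyer (Alaei 2014). Ronen (2001) and Hartline and Roughgarden (2009) cover part of the optimal revenue by Vickrey payments in one-dimensional models. Their comparisons take place within one profile of bids, whereas ours involves two independent profiles. Conditioning on a greedy basis is in the spirit of Karger (1998).

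Other formats have better guarantees. Offering lottery menus to buyers in sequence secures the fraction $1-1/e$ for one object (see Alaei et al. 2013). That procedure is not exclusive, because the object passes to another buyer when a lottery fails.

Section 2 sets up the model. Section 3 gives the guarantee and §4 its limits. Sections 5 and 6 discuss implementation and the extremal example. Proofs are in the appendices.

## 2. The Model

There are $N$ buyers. Buyer $i$ privately knows his type $v^i\in\mathbb R^J$. If he receives quality $y\in Y\subset\mathbb R^J$ and pays $m$, his utility is $\langle v^i,y\rangle-m$ and the seller earns $m-c(y)$. A buyer who is not served receives $y=0$. The set of served buyers must belong to a family $\mathcal I$.

**Assumption 1.**

(i) *Types are independent across buyers, and $v^i$ has a distribution $F_i$ on a compact set $V_i$.*

(ii) *The set $Y$ is compact and convex and contains $0$. The cost $c$ is convex and continuous, with $c(0)=0$.*

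(iii) *The family $\mathcal I$ consists of the independent sets of a matroid and contains every singleton.*

In the *grade model*, $Y=\{y\ge0:\sum_j y_j\le1\}$, the cost is linear, and $y_j$ is the probability of receiving grade $j$. Alternatively, $y$ may be a vector of physical attributes, as in Rochet and Choné (1998), and then no lotteries are involved.

The *symmetric case* has identical distributions and $K$ identical objects, so that $\mathcal I=\{S:|S|\le K\}$. The symmetric grade model with $K=1$ is the model of Belloni et al. (2010) with type-independent costs.

A direct mechanism selects, possibly at random, a served set $S\in\mathcal I$, qualities $y^i$, and payments $m^i$. For a report $v$ by buyer $i$, with the others truthful, define
$$
X_i(v)=\Pr(i\in S),\quad Q_i(v)=\mathbb E[y^i],\quad T_i(v)=\mathbb E[m^i],\quad p_i(v)=\mathbb E[m^i-c(y^i)].
$$
The mechanism is *admissible* if it is Bayesian incentive compatible and interim individually rational:
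$$
\langle v,Q_i(v)\rangle-T_i(v)\ \ge\ \max\{0,\ \langle v,Q_i(\hat v)\rangle-T_i(\hat v)\}\qquad\text{for all } i \text{ and } v,\hat v\in V_i. \tag{1}
$$
Its profit is $\Pi=\sum_i\mathbb E[p_i(v^i)]$. Let $OPT$ be the supremum of $\Pi$ over admissible mechanisms.

**Definition 2.** A *menu* is a nonempty compact set of pairs $(y,P)$, where $y\in Y$ and $P$ is an add-on price. An *exclusive buyer mechanism* announces a menu $\mathcal M_i$ for each buyer. An auction then selects a set of winners in $\mathcal I$ and collects fees, and each winner chooses one entry of his menu. The menus do not depend on the bids.

Winning is worth
$$
\beta_i(v)=\max_{(y,P)\in\mathcal M_i}\ \langle v,y\rangle-P
$$
to type $v$. As usual, a winner who is indifferent among entries takes the one the seller prefers. We write $\pi_i(v)$ for the add-on profit $P-c(y)$ on that entry.

The mechanism is *standard* if every $\beta_i$ is nonnegative and the auction is the Vickrey auction without a reserve. This auction scans bids in decreasing order and accepts each buyer who can feasibly be added. Ties are broken by a priority order that is independent of the bids. Each winner pays his critical bid. With one object, this is the second-price auction.

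## 3. Approximation by Exclusive Buyer Mechanisms

Let $s(v)=\max_{y\in Y}\{\langle v,y\rangle-c(y)\}\ge0$ be the surplus available from type $v$. Fix an admissible mechanism and collect its profitable interim outcomes:
$$
\mathcal O_i=\text{closure of }\ \{(0,0)\}\cup\{(Q_i(v),T_i(v)):v\in V_i,\ p_i(v)\ge0\}.
$$
For $t\in(0,1]$, define the menu
$$
\mathcal M_i^t=\big\{\,t\,(y,c(y))+(1-t)\,(Q,T)\ :\ y\in Y,\ (Q,T)\in\mathcal O_i\,\big\}. \tag{2}
$$
Our main result uses equal weights.

**Theorem 3.** *Under Assumption 1, take any admissible mechanism with profit $\Pi$. The standard exclusive buyer mechanism with menus $\mathcal M_i^{1/2}$ has the following properties.*

(i) *Bidding $\beta_i(v^i)$ is a dominant strategy and gives nonnegative utility against all rival bids.*

(ii) *Expected profit is at least $\Pi/2$.*

(iii) *At every type profile, total surplus is at least half of the first-best surplus.*

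*In the symmetric case, these conclusions can be obtained with a menu common to all buyers.*

The proof uses two lemmas. The first records what the two components of (2) accomplish. Sales at cost make a valuable buyer bid high, and the interim outcomes preserve his contribution to profit.

**Lemma 4.** *With the menus $\mathcal M_i^t$, every type $v$ of every buyer $i$ satisfies*
$$
t\,s(v)\le\beta_i(v)\le s(v),\qquad \pi_i(v)\ge(1-t)\max\{p_i(v),0\},\qquad p_i(v)\le X_i(v)\,s(v).
$$

The seller collects $\pi_i$ only when buyer $i$ wins. The second lemma shows that the auction fees make up for what is lost in the other cases.

**Lemma 5.** *Consider the Vickrey auction on a matroid, with bounded nonnegative bids $\beta_i(v^i)$ and independent types. Let $A$ be its expected revenue, and let $\ell_i(v)$ be the probability that buyer $i$ loses when his type is $v$. Let $S$ be any random member of $\mathcal I$, which may depend on all types, and put $X_i(v)=\Pr(i\in S\mid v^i=v)$. Then*
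$$
\sum_i\mathbb E\big[X_i(v^i)\,\beta_i(v^i)\,\ell_i(v^i)\big]\ \le\ A. \tag{3}
$$

For one object, the lemma describes a rematch. Inspect all the bids and select any bidder. Let him compete against freshly drawn rivals, and count his bid only if he loses. However he was selected, the expected amount counted is at most the expected second-highest bid.

Other weights give better guarantees when competition is weak or strong. Let $EFF$ be the profit of the efficient auction, which is the standard mechanism with $t=1$.

**Corollary 6.** *Under Assumption 1, suppose $OPT>0$ and let $\rho=EFF/OPT$. The supremum of profit over standard exclusive buyer mechanisms is at least $g(\rho)\,OPT$, where*
$$
g(\rho)=\begin{cases}1-2\sqrt\rho+2\rho,&\rho\le1/4,\\ \max\{1/2,\rho\},&\rho>1/4.\end{cases}
$$
*Common menus suffice in the symmetric case.*

The guarantee tends to one both as $\rho\to0$ and as $\rho\to1$.

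## 4. Limits of the Approximation

Theorem 3 uses neither reserve prices nor pooling of bids. The next result shows that these instruments do not improve the constant.

**Theorem 7.** *Let $1\le K\le N$ and $\varepsilon>0$. There is a symmetric grade model with zero costs and finitely many types in which every exclusive buyer mechanism with a common menu earns at most*
$$
\Big(\frac{N}{2N-K}+\varepsilon\Big)\,OPT.
$$
*This holds for every Bayesian incentive compatible, interim individually rational auction of the rights.*

Letting $N$ grow and using Theorem 3 gives the exact worst case.

**Corollary 8.** *Fix $K$. Over all symmetric grade models with $OPT>0$, with any number of buyers and grades, the best profit guarantee of exclusive buyer mechanisms with a common menu is exactly $1/2$. It is the same for standard mechanisms as for arbitrary auctions of the rights.*

In the grade model, the lotteries in (2) cannot be dropped. This follows from the one-buyer result of Briest et al. (2015).

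**Proposition 9.** *For every $N$ and $\varepsilon>0$, there is a symmetric grade model with one object and four grades in which $OPT>0$ and every second-price auction with a reserve and menus of pure grades earns at most $\varepsilon\,OPT$.*

## 5. Implementation and Computation

In the grade model, $\mathcal M_i^{1/2}$ can be implemented by tossing a fair coin after the auction. On heads, the winner may buy any grade at cost. On tails, he chooses from $\mathcal O_i$. When $Y$ consists of physical qualities, (2) is an ordinary nonlinear price schedule and no coin is needed.

For identical buyers, one object, and a finite grid of types, Belloni et al. (2010) compute optimal interim outcomes in polynomial time. Their output is all that (2) requires, so it never has to be converted into an ex post allocation rule. Only the vertices of $Y$ are needed in the first component of (2). A grid $V$ therefore gives a menu with at most $(|V|+1)(J+1)$ entries.

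The prior enters only through the menu. With identical buyers, one object, and an atomless distribution of $\beta_i(v^i)$, revenue equivalence gives the same profit in the symmetric equilibrium of a first-price auction for the right.

## 6. Insights and Discussion of a Particular Example

The example behind Theorem 7 has a basic grade $0$ and special grades $1,\dots,n$. Let $H\ge2$ be large. There are $n+1$ types:

- Type $k\in\{1,\dots,n\}$ values grades $0$ and $k$ at $H^k$ and all others at zero. Its probability is $f_k=K/(NnH^k)$.
- Type $0$ values grade $0$ at one and all others at zero. It has the remaining probability $f_0\ge1-1/H$.

Take $K=1$. The seller can earn one by selling the basic grade. She can also earn almost one by selling the special grades to the rare types at full value. An unrestricted mechanism does both. It makes the basic grade available to any given buyer with probability only about $1/N$, which leaves the rare types little rent.

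A common fixed menu cannot ration in this way. If it offers the basic grade cheaply with probability $x$, any winner can take that offer. The seller then collects at most $x$ from type $0$ and at most about $1-x$ from the rare types. The auction cannot recover the difference, because the rare types lie on $n$ widely separated scales.

Three questions remain open. For fixed $N\ge2$ and one object, our bounds place the guarantee between $1/2$ and $N/(2N-1)$. The example needs many grades, so the constant for two grades may be larger. We also do not know whether one half is sharp when menus may depend on the buyer.

## Appendix A. Auxiliary Technical Results

We use elementary matroid theory (Oxley 2011) and write $\operatorname{rk}$ for rank. Fix the priority order; a random order is handled by averaging. The *key* $\kappa_i$ of buyer $i$ is the pair consisting of his bid and his priority. Keys are ordered lexicographically, so different buyers have different keys.

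Let $\tau_i$ be the largest rival key $\kappa$ such that $\{j\ne i:\kappa_j\ge\kappa\}$ spans $i$, with $\tau_i=-\infty$ if there is none. Then $\tau_i$ does not depend on $\kappa_i$ and is nondecreasing in every rival key. Buyer $i$ wins exactly when $\kappa_i>\tau_i$. He then pays the bid component of $\tau_i$, or zero if $\tau_i=-\infty$. For every $\kappa$, the winners with keys at least $\kappa$ form a basis of the set of all buyers with keys at least $\kappa$.

**Lemma 10.**

(a) *For a basis $I$ and $j\notin I$, let $\theta_j$ be the smallest key among the members of $I$ in the unique circuit of $I\cup\{j\}$. Then $I$ is the winning set if and only if $\kappa_j<\theta_j$ for all $j\notin I$. In that case $\tau_j=\theta_j$ for all $j\notin I$.*

(b) *For $b\ge0$, let $B_b$ be the set of buyers who bid more than $b$, and let $Z_b$ be the union of the circuits contained in $B_b$. Every loser in $B_b$ belongs to $Z_b$. Revenue equals $\int_0^\infty\operatorname{rk}(Z_b)\,db$ and is nondecreasing in all bids.*

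**Proof.** (a) The equivalence is the usual circuit criterion for a maximum-weight basis. Suppose $I$ wins. The rest of the circuit spans $j$, so $\tau_j\ge\theta_j$. For $\kappa>\theta_j$, the winners with keys at least $\kappa$ omit a member of that circuit and therefore do not span $j$. They do span every buyer with key at least $\kappa$. Hence $\tau_j=\theta_j$.

(b) A loser in $B_b$ is spanned by buyers with higher keys, so he lies in $Z_b$. A winner pays more than $b$ exactly when he belongs to $Z_b$. The winners in $B_b$ form a basis of $B_b$, and every element of $B_b\setminus Z_b$ lies in every such basis. The number of winners who pay more than $b$ is thus
$$
\operatorname{rk}(B_b)-|B_b\setminus Z_b|=\operatorname{rk}(Z_b).
$$
Integrating over $b$ gives the formula. Raising bids can only enlarge $Z_b$. $\square$

## Appendix B. Proofs of §3

**Proof of Lemma 4.** Jensen's inequality gives $T_i(v)-c(Q_i(v))\ge p_i(v)$. Hence every $(Q,T)\in\mathcal O_i$ satisfies $T\ge c(Q)$. Individual rationality bounds $T$ from above, so $\mathcal O_i$ and $\mathcal M_i^t$ are compact. By convexity of $c$, the entry of (2) built from $y$ and $(Q,T)$ has add-on profit at least
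$$
(1-t)\big(T-c(Q)\big)\ge0. \tag{4}
$$
Every entry is therefore priced at or above cost, which gives $\pi_i\ge0$ and $\beta_i\le s$.

The buyer optimizes the two components of (2) separately, so
$$
\beta_i(v)=t\,s(v)+(1-t)\max_{(Q,T)\in\mathcal O_i}\{\langle v,Q\rangle-T\}\ \ge\ t\,s(v).
$$
If $p_i(v)\ge0$, then by (1) and continuity the maximum is attained at $(Q_i(v),T_i(v))$. Then (4) gives $\pi_i(v)\ge(1-t)p_i(v)$.

Finally, individual rationality gives
$$
p_i(v)\le\mathbb E\big[\langle v,y^i\rangle-c(y^i)\big]\le X_i(v)\,s(v),
$$
because the integrand is at most $s(v)$ and vanishes when $i$ is not served. $\square$

**Proof of Lemma 5.** Draw a second type profile, independent of the first profile and of $S$. Mark all quantities computed from it with a prime. For $b\ge0$, put
$$
L_b=\{i:\ \beta_i(v^i)>b,\ \kappa_i<\tau_i'\}.
$$
Given the first profile and $S$, the event $\kappa_i<\tau_i'$ has probability $\ell_i(v^i)$. The left side of (3) therefore equals $\int_0^\infty\mathbb E|S\cap L_b|\,db$. Since $S\in\mathcal I$, we have $|S\cap L_b|\le\operatorname{rk}(L_b)$. By Lemma 10(b), it suffices to prove, for each fixed $b$, that
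$$
\mathbb E\operatorname{rk}(L_b)\le\mathbb E\operatorname{rk}(Z_b'). \tag{5}
$$

*Step 1: The left side of (5).* For $z\in[0,1]^N$, let $\Psi(z)$ be the expected rank of a random set that contains each $i$ independently with probability $z_i$. For a threshold $\tau$, define
$$
G_i(\tau)=\Pr(\kappa_i<\tau),\qquad a_i(\tau)=\Pr\big(\kappa_i<\tau,\ \beta_i(v^i)>b\big),\qquad h_i(\tau)=\frac{a_i(\tau)}{G_i(\tau)},
$$
with $h_i(\tau)=0$ when $G_i(\tau)=0$. One of the events $\{\kappa_i<\tau\}$ and $\{\beta_i(v^i)\le b\}$ contains the other. Thus
$$
a_i(\tau)=\max\{0,\ G_i(\tau)-\Pr(\beta_i(v^i)\le b)\},
$$
and both $a_i$ and $h_i$ are nondecreasing. Set
$$
\alpha_i=a_i(\tau_i'),\qquad \gamma_i=\mathbf 1\{\kappa_i'<\tau_i'\}\,h_i(\tau_i').
$$
Given the second profile, buyers belong to $L_b$ independently with probabilities $\alpha_i$. Hence $\mathbb E\operatorname{rk}(L_b)=\mathbb E\Psi(\alpha)$.

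*Step 2: $\mathbb E\Psi(\alpha)\le\mathbb E\Psi(\gamma)$.* Replace $\alpha_i$ by $\gamma_i$ one coordinate at a time. When coordinate $i$ is replaced, each other coordinate $z_j$ is either $\alpha_j$ or $\gamma_j$. Write
$$
\Psi(z)=\Psi(0,z_{-i})+z_i\,D_i(z_{-i}),
$$
where $D_i(z_{-i})$ is the probability that the random set of other buyers does not span $i$. This function is nonincreasing in each coordinate.

Condition on all primed keys except $\kappa_i'$. For $j\ne i$, the threshold $\tau_j'$ is nondecreasing in $\kappa_i'$, and so are both $\alpha_j$ and $\gamma_j$. Hence $D_i(z_{-i})$ is a nonincreasing function of $\kappa_i'$.

The threshold $\tau_i'$ is fixed by the conditioning. Thus $\alpha_i$ is constant, while $\gamma_i$ is a nonincreasing function of $\kappa_i'$ with conditional mean $G_i(\tau_i')h_i(\tau_i')=\alpha_i$. Two nonincreasing functions of the same variable have nonnegative covariance. Conditionally, therefore,
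$$
\mathbb E[\gamma_iD_i(z_{-i})]\ \ge\ \alpha_i\,\mathbb E[D_i(z_{-i})].
$$
No replacement lowers the expectation of $\Psi$, which proves the claim.

*Step 3: The right side of (5).* Condition on the winning set $I'$ of the second profile and on the winners' keys. By Lemma 10(a), this fixes $\tau_j'=\theta_j'$ for every loser $j$. It restricts the losers only through the separate events $\kappa_j'<\theta_j'$. Their keys thus remain independent, and loser $j$ bids more than $b$ with probability $h_j(\theta_j')=\gamma_j$. Winners have $\gamma_i=0$. Consequently,
$$
\mathbb E\Psi(\gamma)=\mathbb E\operatorname{rk}(B_b'\setminus I')\le\mathbb E\operatorname{rk}(Z_b'),
$$
where the inequality is Lemma 10(b). The three steps give (5). $\square$

**Proof of Theorem 3.** Winning is worth $\beta_i(v^i)\ge0$ regardless of the bids. Part (i) is then the usual property of the Vickrey auction.

For (ii), we keep $t$ general and suppress the argument $v^i$. By Lemma 4, expected profit is
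$$
A+\sum_i\mathbb E[\pi_i(1-\ell_i)]\ \ge\ A+(1-t)\Pi-(1-t)\sum_i\mathbb E[p_i\ell_i].
$$
The same lemma gives $p_i\le X_i\,s\le X_i\beta_i/t$. Applying Lemma 5 to the served set of the given mechanism yields $\sum_i\mathbb E[p_i\ell_i]\le A/t$. Expected profit is therefore at least
$$
(1-t)\,\Pi-\frac{1-2t}{t}\,A. \tag{6}
$$
At $t=1/2$ this equals $\Pi/2$.

For (iii), a winner generates surplus $\beta_i+\pi_i\ge\beta_i$. The winning set maximizes the sum of the $\beta_i$ over $\mathcal I$, and $\beta_i\ge s(v^i)/2$. The first-best surplus is $\max_{S\in\mathcal I}\sum_{i\in S}s(v^i)$, so the claim follows.

In the symmetric case, first relabel the buyers of the given mechanism by a hidden uniformly random permutation. This preserves admissibility and profit and makes all interim functions identical. The menus (2) then coincide. $\square$

**Proof of Corollary 6.** Theorem 3 gives the fraction $1/2$, and the efficient auction gives $\rho$. Since $\beta_i\le s$, Lemma 10(b) implies $A\le EFF$. Let $\Pi$ approach $OPT$ in (6). For every $t\in(0,1/2]$ this gives the fraction
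$$
1-t-\frac{\rho}{t}+2\rho.
$$
If $0<\rho\le1/4$, take $t=\sqrt\rho$. If $\rho=0$, let $t\to0$. $\square$

## Appendix C. Proofs of §4

**Proof of Theorem 7.** Use the example of §6.

*A lower bound on $OPT$.* Approach the buyers in order while supply lasts. Offer each of the first $N-K$ buyers the grades $k\ge1$ at prices $H^k$. Offer each of the last $K$ buyers grade $0$ at price one. This mechanism is admissible. Every buyer receives his offer with probability at least $f_0^N$. On receiving it, an early buyer pays $\sum_{k\ge1} f_kH^k=K/N$ in expectation, and a late buyer pays one. Hence
$$
OPT\ge(1-1/H)^N\,K\,(2-K/N). \tag{7}
$$

*An upper bound for a common menu.* Write $\beta(k)$ for the value of the menu to type $k$. Among the entries optimal for type $0$, take one with the largest probability of grade $0$. Call that probability $x$ and its price $P_0$, so that $\beta(0)=x-P_0$.

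Values are nonnegative, so optimality for type $0$ implies that every price on the menu is at least $P_0-x$. For $k\ge1$ this gives $\beta(k-1)\le H^{k-1}+x-P_0$. Type $k$ can take the entry of type $0$, so $\beta(k)\ge xH^k-P_0$. Therefore
$$
\beta(k)-\beta(k-1)\ge xH^k-2H^{k-1}. \tag{8}
$$

Fix a buyer $i$. Let $W_i(k)$ be his winning probability and $u_i(k)\ge0$ his interim utility at type $k$. Type $k$ can behave like type $k-1$ in the auction and then choose freely from the menu. By (8),
$$
u_i(k)\ge u_i(k-1)+W_i(k-1)\big[\beta(k)-\beta(k-1)\big]\ge xH^kW_i(k-1)-2H^{k-1}.
$$
His expected total payment $T_i(k)$, including the add-on price, is at most $H^kW_i(k)-u_i(k)$. Thus
$$
\sum_{k=1}^n\frac{T_i(k)}{H^k}\le(1-x)\sum_{k=1}^nW_i(k)+x\big[W_i(n)-W_i(0)\big]+\frac{2n}{H}\le(1-x)n+1+\frac{2n}{H}.
$$
Multiply by $K/(Nn)$ and sum over buyers. The types $k\ge1$ contribute at most $K(1-x+1/n+2/H)$ to profit.

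Individual rationality gives $T_i(0)\le xW_i(0)$, and feasibility gives $\sum_if_0W_i(0)\le K$. So type $0$ contributes at most $Kx$. Total profit is at most $K(1+1/n+2/H)$. Comparing with (7) and taking $n$ and $H$ large completes the proof. $\square$

**Proof of Proposition 9.** Briest et al. (2015) show that, for one unit-demand buyer with correlated nonnegative values for four items, the ratio of the best lottery-menu revenue to the best item-pricing revenue is unbounded. Choose such a distribution, of bounded support, for which some lottery menu earns $R>0$ and every item pricing earns at most $\varepsilon R/2$. Let each buyer draw from it with probability $1/(2N)$ and have all values zero otherwise. Set costs to zero.

Offer the lottery menu to the buyers in order, stopping at the first purchase. Every buyer is reached with probability at least $1/2$, so $OPT\ge R/4$.

Now consider a second-price auction with a reserve and menus of pure grades. Given the rival bids, a buyer faces an item pricing, namely his add-on prices plus his critical bid. He therefore pays at most $\varepsilon R/(4N)$ in expectation. Total profit is at most $\varepsilon R/4\le\varepsilon\,OPT$. $\square$
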